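# The worst-case number of steps of the repeated $I+S_{max}$ preconditioner for the Gauss-Seidel method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arenas, Castillo and Yong showed that finitely many $I+S_{max}$ steps make a nonsingular diagonally dominant matrix lower triangular, and asked for a bound in terms of its order $n$. We prove that $2^n-2n+1$ steps suffice, for these matrices and for nonsingular M-matrices. For every $n\ge2$ this number is attained by a strictly diagonally dominant matrix with unrestricted signs, and by a symmetric positive definite M-matrix. For nonsingular row diagonally dominant Z-matrices with positive diagonal and $n\ge3$, the worst case lies between $3\cdot2^{n-2}-3$ and $2^n-2n+1$. In contrast, a nonsingular row diagonally dominant integer matrix with entries of modulus at most $H$ needs at most $n^7\log_2(2H)$ steps. All results refer to exact arithmetic.

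**Keywords:** Preconditioning, Gauss-Seidel method, finite termination, diagonal dominance, M-matrices.

**MSC2020:** 65F08, 65F10, 15B48.

## 1. Introduction

Row operations that remove selected entries of a matrix have long been used to speed up the Gauss-Seidel method; see [4, 6, 7] and the general comparison theorems in [8]. Given a system $Ax=b$ of order $n$, write $A=M-N$, where $M$ is the lower triangular part of $A$, diagonal included. The convergence of the method is governed by $\rho(M^{-1}N)$. One looks for a matrix $\mathcal P$ such that this number is smaller for $\mathcal PA$ than for $A$.

The preconditioner $I+S_{max}$ of Kotakemori, Harada, Morimoto and Niki [6] removes from each row the largest entry to the right of the diagonal. Arenas, Castillo and Yong [1] iterate it, which produces matrices $A_0=A,A_1,A_2,\dots$ with splittings $A_t=M_t-N_t$. Their main result [1, Theorems 3.1 and 3.2] is that, for diagonally dominant $A$, some $A_t$ is lower triangular, so that $\rho_t=\rho(M_t^{-1}N_t)$ eventually vanishes. Let $k_A$ be the first such $t$. Bounding $k_A$ in terms of $n$ is left open in [1, Section 5]. A symmetric variant, which under certain conditions also terminates, was introduced in [3]. We know of no published bound on $k_A$.

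In this work we answer the question of [1]. Put
$$K_n=2^n-2n+1 .$$
We show that $k_A\le K_n$ for nonsingular diagonally dominant matrices and for nonsingular M-matrices, and that equality occurs in each of the two classes for every $n\ge2$. For the intersection of these classes we determine the worst case within a factor $4/3$. In our M-matrix examples $\rho_t$ can be kept arbitrarily close to $1$ until the last step. We then show that, under row dominance, exponential behaviour requires very long entries: for rational matrices, $k_A$ is bounded by a polynomial in the length of the input.

Two general ideas are borrowed. Making a greedy rule simulate a binary counter is a classical source of exponential examples, as for Dijkstra's algorithm with negative lengths [5]. Converting geometric decay into a bounded number of discrete events is familiar from, for instance, Ye's analysis of the simplex method [10]. The main additional point here is that all rows move at once. We show that a row can be kept from making progress until every row below it has terminated.

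Section 2 contains the auxiliary results and Section 3 the main theorems. Section 4 gives examples and treats the block version.

## 2. Preliminary results

All matrices are real and $n\ge2$. *Diagonally dominant* means $|a_{i,i}|\ge\sum_{j\ne i}|a_{i,j}|$ for every $i$. A Z-matrix has nonpositive off-diagonal entries. We use the following standard facts [2, Chapter 6], [9]. For a Z-matrix $B$, these conditions are equivalent:

- $By>0$ for some vector $y>0$;
- the trailing principal minors of $B$ are positive;
- the diagonal of $B$ is positive and its Gauss-Seidel iteration matrix has spectral radius less than $1$.

Such a $B$ is called an *M-matrix*, so M-matrices are always nonsingular here. A symmetric M-matrix is positive definite. A nonsingular diagonally dominant Z-matrix with positive diagonal is an M-matrix. An irreducible diagonally dominant matrix with a strictly dominant row is nonsingular.

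The *tail* of row $i$ is the vector $(a_{i,j})_{j>i}$. The row is *finished* if its tail is zero. For an unfinished row, the *pivot* $k_i$ is the smallest $j>i$ at which $|a_{i,j}|$ is maximal over the tail. One $I+S_{max}$ step replaces all unfinished rows simultaneously by
$$\widehat A_{i,*}=A_{i,*}-\frac{a_{i,k_i}}{a_{k_i,k_i}}A_{k_i,*},\tag{1}$$
and leaves the finished rows unchanged. Thus $\widehat A=(I+S)A$ with $S$ strictly upper triangular. In a *general step*, $k_i$ may be any $j>i$ with $a_{i,j}\ne0$.

We write $A_t=(a^{(t)}_{i,j})$ for the matrix after $t$ steps, denoted $IpS_{max}(A,t)$ in [1], and we call $t$ the time. The evolution of a row does not depend on the rows above it.

The first two lemmas are of a known type (compare [1, 6, 8]). We prove them in the form that we need.

**Lemma 2.1.** *Suppose that $AD$ is nonsingular and diagonally dominant for a positive diagonal matrix $D$. Then $A$ has no zero diagonal entry, and after a general step $\widehat AD$ is nonsingular and diagonally dominant.*

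*Proof.* Column scaling does not change the multipliers in (1), so we may take $D=I$. A zero diagonal entry would force a zero row. The matrix $\widehat A$ is nonsingular because $\det(I+S)=1$. With $k=k_i$ and $\mu=|a_{i,k}/a_{k,k}|$,
$$|\widehat a_{i,i}|-\sum_{j\ne i}|\widehat a_{i,j}|\ \ge\ |a_{i,i}|-\sum_{j\ne i,k}|a_{i,j}|-\mu\sum_{j\ne k}|a_{k,j}|\ \ge\ |a_{i,i}|-\sum_{j\ne i}|a_{i,j}|\ \ge\ 0.\qquad∎$$

The lemma applies to M-matrices, with $D=\operatorname{diag}(y)$.

**Lemma 2.2.** *A general step takes an M-matrix $A$ to an M-matrix $\widehat A$, and $\rho(\widehat M^{-1}\widehat N)\le\rho(M^{-1}N)$. For $j\ne i,k_i$, the entry $\widehat a_{i,j}$ is nonzero if and only if $a_{i,j}$ or $a_{k_i,j}$ is nonzero.*

*Proof.* We have $S\ge0$. For $j\neq i,k_i$, the entry $\widehat a_{i,j}$ is a sum of two nonpositive terms, and $\widehat a_{i,k_i}=0$. This gives the last assertion and shows that $\widehat A$ is a Z-matrix. If $y>0$ and $Ay>0$, then $\widehat Ay=(I+S)Ay>0$, so $\widehat A$ is an M-matrix.

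Let $\rho(M^{-1}N)<\lambda<1$. Then $B=M-\lambda^{-1}N$ is an M-matrix, so $Bz>0$ for some $z>0$. Put $\widehat B=\widehat M-\lambda^{-1}\widehat N$. For an unfinished row $i$, let $k=k_i$ and $\mu=|a_{i,k}|/a_{k,k}$. The $(i,j)$ entry of $\widehat B-(I+\lambda^{-1}S)B$ equals
$$(\lambda^{-1}-1)\mu|a_{k,j}|\ \ (j\le i),\qquad 0\ \ (i<j\le k),\qquad \lambda^{-1}(\lambda^{-1}-1)\mu|a_{k,j}|\ \ (j>k).$$
The finished rows of this difference vanish. Hence $\widehat Bz>0$, so $\widehat B$ is an M-matrix and $\rho(\widehat M^{-1}\widehat N)<\lambda$. ∎

**Lemma 2.3.** *Let $Cy=0$ with $y>0$, and suppose that $A=C+\eta e_1e_1^T$ is an M-matrix for every $\eta>0$. Then the pivots do not depend on $\eta$. If row $1$ is unfinished at time $t$, then $\rho_t\to1$ as $\eta\to0$.*

*Proof.* The $(1,1)$ entry affects no pivot and no multiplier, and row $1$ is never added to another row. Hence $A_t=C_t+\eta e_1e_1^T$, where $C_t$ is independent of $\eta$ and $C_ty=0$.

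The diagonal entries of $C_t$ in rows $2,\dots,n$ are positive by Lemma 2.2. So is the first, because $C_ty=0$ and row $1$ has a nonzero, nonpositive tail. The Gauss-Seidel iteration matrix of $C_t$ is therefore defined, and it fixes $y$. The claim follows from continuity of the spectral radius and from $\rho_t<1$. ∎

We encode the support of a tail by the integer
$$\nu_i(t)=\sum_{j>i,\ a^{(t)}_{i,j}\ne0}2^{\,j-i-1}.$$
In the next three lemmas, rows $i+1,\dots,n$ are finished. We write $x=(x_j)_{j>i}$ for the tail of row $i$, and $q_{k,l}=-a^{(t)}_{k,l}/a^{(t)}_{k,k}$ for $i<l<k$. These numbers no longer depend on $t$. A step with pivot $k$ changes $x$ into $x'$, where
$$x'_l=x_l+x_kq_{k,l}\ \ (l<k),\qquad x'_k=0,\qquad x'_l=x_l\ \ (l>k).\tag{2}$$

**Lemma 2.4.** *While $\nu_i>0$, every general step lowers $\nu_i$ by at least one. The decrease is exactly one if the pivot $k$ is the leftmost nonzero position of $x$ and $q_{k,l}\ne0$ for all $i<l<k$.*

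*Proof.* The step removes $2^{k-i-1}$ from $\nu_i$ and adds at most $\sum_{i<l<k}2^{l-i-1}=2^{k-i-1}-1$. In the stated case it adds exactly this amount. ∎

**Lemma 2.5.** *Let $0<\omega_l\le1$ for $l>i$ and $0<u_j<1$ for $j>i+1$. Put $\Omega_l=\omega_{i+1}\cdots\omega_{l-1}$, with $\Omega_{i+1}=1$. Assume that*
$$|q_{k,l}|\ge\omega_l\quad(i<l<k),\qquad |q_{k,j}|\le u_j\Omega_j\quad(i+1<j<k),$$
*and that*
$$|x_j|\le u_j\Omega_l|x_l|\qquad\text{whenever } i<l<j \text{ and } x_l\ne0.\tag{3}$$
*Then (3) persists under $I+S_{max}$ steps. Until row $i$ is finished, its pivot is the leftmost nonzero position and $\nu_i$ decreases by exactly one per step.*

*If $\omega_j\le u_j\Omega_j$ for all $j>i+1$, then every multiple of a vector $(0,\dots,0,\omega_h,\omega_{h+1},\dots,\omega_n)$ satisfies (3).*

*Proof.* By (3), the leftmost nonzero entry $x_k$ is strictly the largest in modulus, so $k$ is the pivot. For $l<k$ we have $x_l'=x_kq_{k,l}$, and hence $\Omega_l|x'_l|\ge\Omega_{l+1}|x_k|$. Therefore
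$$|x_j'|\le u_j\Omega_j|x_k|\le u_j\Omega_l|x_l'|\quad(l<j<k),\qquad |x_j'|\le u_j\Omega_k|x_k|\le u_j\Omega_l|x_l'|\quad(l<k<j).$$
The remaining cases of (3) are trivial or unchanged. Now apply Lemma 2.4. The last assertion follows from $\omega_j\le u_j\Omega_j\le u_j\Omega_l\omega_l$ for $l<j$. ∎

**Lemma 2.6.** *Let $A$ be nonsingular and diagonally dominant, and put $m=n-i$ and $b=m(m+1)/2$. Then $d$ steps of $I+S_{max}$ take the tail $x$ to a tail of maximum norm at most $be^{-d/b}\|x\|_\infty$.*

*Proof.* Let $\phi(x)=\sum_{j>i}(j-i)|x_j|$, so that $\|x\|_\infty\le\phi(x)\le b\|x\|_\infty$. Lemma 2.1 gives $\sum_l|q_{k,l}|\le1$. By (2),
$$\phi(x')\le\phi(x)-(k-i)|x_k|+(k-i-1)|x_k|=\phi(x)-\|x\|_\infty\le(1-1/b)\phi(x).\qquad∎$$

**Lemma 2.7.** *Let $A$ be as in Lemma 2.1. Let $A^{[k]}$ consist of its rows $k,\dots,n$, and let $B_k$ be its trailing principal submatrix on these indices. If rows $k,\dots,n$ are finished at time $t$, then $B_k$ is nonsingular, and row $k$ of $A_t$ divided by its diagonal entry is the first row of $B_k^{-1}A^{[k]}$.*

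*Proof.* Rows $k,\dots,n$ of $A_t$ form a matrix $PA^{[k]}$ with $P$ unit upper triangular. The matrix $PB_k$ is lower triangular with nonzero diagonal, so $B_k$ is nonsingular. The first row $z$ of $P$ satisfies $zB_k=a^{(t)}_{k,k}(1,0,\dots,0)$, which gives the formula. ∎

## 3. The number of steps of the $IpS_{max}$ preconditioner

The numbers $K_m=2^m-2m+1$ are odd, and
$$K_1=K_2=1,\qquad K_{m+1}=K_m+2^m-2 .$$

**Theorem 3.1.** *Let $A$ be an $n\times n$ matrix such that $AD$ is nonsingular and diagonally dominant for some positive diagonal matrix $D$. Then*
$$k_A\le 2^n-2n+1.$$
*The same bound holds for every sequence of general steps.*

*Proof.* All steps are defined by Lemma 2.1. We show by induction on $m$ that the last $m$ rows are finished at time $K_m$. This is clear for $m=1$.

Assume it for some $m<n$, and let $i=n-m$. Since $K_m\ge1$, at time $K_m$ row $i$ either is finished or has just had an entry of its tail annihilated. In both cases $\nu_i(K_m)\le2^m-2$. By Lemma 2.4, the row is finished at time $K_m+2^m-2=K_{m+1}$. ∎

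For equality, row $i$ must still have an almost full tail when the rows below it finish. We arrange this by making its pivot alternate between columns $i+1$ and $i+2$.

**Theorem 3.2.** *Let $n\ge2$ and $0<\delta<1$.*

*(a) There is a symmetric positive definite $n\times n$ M-matrix $A$ with $k_A=K_n$ and $\rho_t>1-\delta$ for every $t<K_n$.*

*(b) There is an $n\times n$ matrix $A$ with $\|A-I\|_\infty<\delta$, hence strictly diagonally dominant, such that $k_A=K_n$.*

*Proof of (a).* Let $J$ be the matrix of ones and let $B=nI-J+\eta e_1e_1^T$ with $\eta>0$. This is a symmetric M-matrix without zero entries. Apply to $B$ the general steps in which every pivot is the leftmost nonzero position of the tail, and call the iterates $B_t$. By Lemma 2.2, no entry below the diagonal ever vanishes.

We claim that, for $m=n-i\ge1$, row $i$ finishes exactly at time $K_{m+1}$, and that its entry in column $i+1$ is nonzero at all earlier even times. This is clear for $m=1$. Let $m\ge2$, assume the claim for the rows below $i$, and put $F=\{i+1,\dots,n\}$.

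Suppose that at an even time $t<K_m$ the support of the tail of row $i$ contains $F\setminus\{i+2\}$, as it does at $t=0$. The pivot is then $i+1$. By the claim for row $i+1$, that row has a nonzero entry in column $i+2$. So at time $t+1$ the support is $F\setminus\{i+1\}$. The next pivot is $i+2$, and row $i+2$ has a nonzero entry in column $i+1$. So at time $t+2$ the support is $F\setminus\{i+2\}$.

Since $K_m$ is odd, this alternation gives $\nu_i(K_m)=2^m-2$. From that time on Lemma 2.4 applies, and $\nu_i(t)=K_{m+1}-t$ for $K_m\le t\le K_{m+1}$. At even times this number is odd, so the entry in column $i+1$ is nonzero. The claim follows.

Now let $D=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{n-1})$ and $A=DBD$. With the same pivots, the iterates of $A$ are $DB_tD$. Only finitely many tails occur, and they do not depend on $\eta$. We may therefore fix $\varepsilon>0$, independently of $\eta$, so that the leftmost nonzero entry of every nonzero tail of every $DB_tD$ is strictly the largest in modulus. These steps are then $I+S_{max}$ steps, and row $1$ of $A$ finishes exactly at time $K_n$.

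Finally, apply Lemma 2.3 with $C=D(nI-J)D$ and $y=D^{-1}(1,\dots,1)^T$, and take $\eta$ small.

*Proof of (b).* Fix $0<\varepsilon\le\min\{\delta,1/4\}$, and put
$$w_j=\varepsilon^{2^j},\qquad R_k=(-w_1,\dots,-w_{k-1},1,0,\dots,0).$$
Note that $w_j=\varepsilon^2w_1\cdots w_{j-1}$. We choose the rows of $A$ from the bottom up, so that each row $k$ has the following properties.

- **(P1)** At all times, each entry of row $k$ differs from the corresponding entry of $R_k$ by at most $w_n/2$.
- **(P2)** If $k<n$, row $k$ finishes exactly at time $K_{n-k+1}$ and then equals $R_k$. At all earlier even times, $a^{(t)}_{k,k+1}\ne0$.

Take $R_n$ as row $n$ and $R_{n-1}+(w_n/2)R_n$ as row $n-1$. Let $i\le n-2$, suppose that the rows below $i$ have been chosen, and put $m=n-i$ and $T=K_m$. Let $\kappa(t)=i+1$ for even $t$ and $\kappa(t)=i+2$ for odd $t$.

For $t<T$, let $p(t)$ be row $\kappa(t)$ of $A_t$, divided by its diagonal entry and restricted to the columns $j>i$. By (P1), $|p_j(t)|\le1/4$ for $j\ne\kappa(t)$. Moreover $p_{\kappa(t+1)}(t)\ne0$, by (P2) when $t$ is even and by (P1) when $t$ is odd. Define
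$$\alpha_0=1,\qquad \alpha_{t+1}=-\alpha_t\,p_{\kappa(t+1)}(t),$$
so that $0<|\alpha_{t+1}|\le|\alpha_t|/4$. Then define, backwards in time,
$$x(T)=\frac{\alpha_T}{w_{i+2}}\,(0,w_{i+2},\dots,w_n),\qquad x(t)=x(t+1)+\alpha_tp(t)\quad(0\le t<T).$$
We claim that for $0\le t\le T$,
$$x_{\kappa(t)}(t)=\alpha_t,\qquad x_{\kappa(t+1)}(t)=0,\qquad |x_j(t)|\le|\alpha_t|/2\quad(j\ge i+3).\tag{4}$$
This holds at $t=T$, since $T$ is odd. If it holds at $t+1$, then, using $\kappa(t+2)=\kappa(t)$,
$$x_{\kappa(t)}(t)=0+\alpha_t,\qquad x_{\kappa(t+1)}(t)=\alpha_{t+1}+\alpha_tp_{\kappa(t+1)}(t)=0,\qquad |x_j(t)|\le\frac{|\alpha_{t+1}|}2+\frac{|\alpha_t|}4\le\frac{|\alpha_t|}2 .$$
This proves (4).

Give row $i$ the initial tail $\gamma x(0)$, with $\gamma>0$. By (4), its pivot at time $t<T$ is $\kappa(t)$, and its tail at time $t\le T$ is $\gamma x(t)$. At time $T$ the rows below it are $R_{i+1},\dots,R_n$. Lemma 2.5 applies with $\omega_l=w_l$ and $u_j=1/2$, and gives $\nu_i(t)=K_{m+1}-t$ for $T\le t\le K_{m+1}$. So row $i$ finishes exactly at time $K_{m+1}$. Its entry in column $i+1$ is nonzero at all earlier even times, by (4) before $T$ and by the parity of $\nu_i$ after $T$.

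It remains to choose the first $i$ entries of the row. Up to time $t$ they change by $\gamma g(t)$, where the vector $g(t)$ depends neither on $\gamma$ nor on their initial values. Take as initial values the first $i$ entries of $R_i$ minus $\gamma g(K_{m+1})$. Then the row ends as $R_i$, which completes (P2). Property (P1) holds when $\gamma$ is small enough.

When all rows have been chosen, (P2) gives $k_A=K_n$, and (P1) gives
$$\|A-I\|_\infty\le\sum_jw_j+nw_n/2\le3\varepsilon^2<\delta.\qquad∎$$

The construction in (a) does not ensure row dominance, and the one in (b) uses cancellation. For diagonally dominant Z-matrices we prove a lower bound that is at least $\frac34K_n$.

**Theorem 3.3.** *Let $n\ge3$ and $0<\delta<1$. There is a nonsingular, irreducible, diagonally dominant $n\times n$ Z-matrix $A$ with positive diagonal such that*
$$k_A=3\cdot2^{n-2}-3\qquad\text{and}\qquad \rho_t>1-\delta\ \text{ for every } t<k_A.$$

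*Proof.* Put $T=2^{n-2}-1$ and $\sigma=n^{-T}$, and fix $0<\varepsilon\le\sigma/(4T+4)$. Let
$$w_j=\varepsilon^{3^j},\quad \pi_j=w_3\cdots w_{j-1}\quad(j\ge3),\qquad v_j=w_j/\pi_j\quad(j\ge4),\qquad \beta=w_3\cdots w_n,$$
with $\pi_3=1$. Since $3^j-\sum_{l=3}^{j-1}3^l>3^j/2\geq3^{j-1}+1$, we have
$$v_j\le\varepsilon w_{j-1}.\tag{5}$$
Let $A=C+\eta e_1e_1^T$, where $\eta>0$, the matrix $C$ has zero row sums, and the nonzero off-diagonal entries are
$$\begin{aligned}
&a_{1,2}=-1, && a_{1,j}=-v_j\quad(j\ge4),\\
&a_{2,1}=-\beta, && a_{2,j}=-w_j\quad(j\ge3),\\
&a_{k,2}=-\Big(1-\sum_{3\le l<k}w_l\Big)\quad(k\ge3),\qquad && a_{k,l}=-w_l\quad(3\le l<k).
\end{aligned}$$
This Z-matrix is irreducible and diagonally dominant, and its first row is strictly dominant. Rows $3,\dots,n$ are finished and have diagonal entry $1$.

*Row 2.* Apply Lemma 2.5 with $i=2$, $\omega_l=w_l$ and $u_j=v_j$. It gives $\nu_2(t)=T-t$, so the row finishes at time $T$. Write $r_j(t)=|a^{(t)}_{2,j}|$. Since the pivot is always the leftmost nonzero position, (2) shows inductively that each nonzero $r_j(t)$, $j\ge3$, is a product of distinct numbers $w_l$ with $l\ge j$.

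At an even time $t<T$ the number $\nu_2(t)$ is odd. Hence $r_3(t)\ge\beta$, and (3) gives $r_j(t)\le v_jr_3(t)$ for $j\ge4$. Row $2$ keeps its zero sum and its first entry, so $a^{(t)}_{2,2}=\beta+\sum_{j\ge3}r_j(t)$. It follows that
$$\frac1n\le\frac{r_3(t)}{a^{(t)}_{2,2}}\le1,\qquad \frac{r_j(t)}{a^{(t)}_{2,2}}\le v_j\quad(j\ge4),\qquad t<T\text{ even}.\tag{6}$$

*Row 1 up to time $T$.* Write $z_j(t)=|a^{(t)}_{1,j}|$, and let $\kappa(t)=2$ for even $t$ and $\kappa(t)=3$ for odd $t$. We claim that for $t\le T$,
$$n^{-t}\le z_{\kappa(t)}(t)\le1,\qquad z_{\kappa(t+1)}(t)=0,\qquad v_j\le z_j(t)\le(t+1)v_j\quad(j\ge4).\tag{7}$$
This is true at $t=0$. If it holds at $t<T$, the pivot is $\kappa(t)$, because $(T+1)v_j<\sigma$. For even $t$, (7) at time $t+1$ follows from (6). For odd $t$, the pivot row is $(0,-1,1,0,\dots,0)$, and the step only moves the entry in column $3$ to column $2$. This proves (7). As $T$ is odd, $\nu_1(T)=2^{n-1}-2$.

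*Row 1 after time $T$.* We apply Lemma 2.5 with $i=1$, $\omega_2=1/2$, $\omega_l=w_l$ for $l\ge3$, and $u_j=1/2$. Then $\Omega_j=\pi_j/2$ for $j\ge3$. The conditions on $q$ hold because $q_{k,2}\ge1/2$ and $w_j\le\pi_j/4$.

To check (3), let $3\le l<j$. By (7), $\pi_3z_3(T)\ge\sigma$, and $\pi_lz_l(T)\ge w_l$ when $l\ge4$. In either case $\pi_lz_l(T)\ge\sigma w_{j-1}$. By (5) and (7),
$$z_j(T)\le(T+1)\varepsilon w_{j-1}\le\tfrac14\sigma w_{j-1}\le\tfrac14\pi_lz_l(T),$$
which is (3).

Thus row $1$ finishes exactly at time $T+2^{n-1}-2=3\cdot2^{n-2}-3$. The assertion on $\rho_t$ follows from Lemma 2.3 for small $\eta$. ∎

The entries in this example are doubly exponentially small in $n$. The next theorem shows that exponential termination times force such extreme scales.

**Theorem 3.4.** *Let $A$ be a nonsingular diagonally dominant $n\times n$ matrix.*

*(a) If $A$ is a Z-matrix with positive diagonal and $\theta=\min\{|a_{i,j}|/a_{i,i}:a_{i,j}\ne0\}$, then*
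$$k_A\le\tfrac16\,n^6\log_2(2/\theta).$$

*(b) If the entries of $A$ are integers, of any signs, with modulus at most $H$, then*
$$k_A\le n^7\log_2(2H).$$

*Proof.* Let $\tau_i$ be the first time at which rows $i,\dots,n$ are finished. Then $\tau_n=0$ and $\tau_1=k_A$. Fix $i<n$, and put $m=n-i$, $b=m(m+1)/2$ and $L=\tau_i-\tau_{i+1}$. We will use $b\le m^2$ and $b\le2^m$.

Number the steps from time $\tau_{i+1}$ by $s=0,\dots,L-1$. Let $x(s)\ne0$ be the tail of row $i$ before step $s$, let $k(s)$ be its pivot, and put $\xi(s)=\|x(s)\|_\infty$. By Lemma 2.6, for $\lambda>0$,
$$s\le s'\ \text{ and }\ \xi(s')\ge\lambda\,\xi(s)\quad\Longrightarrow\quad s'-s\le b\ln(b/\lambda).\tag{8}$$

*(a)* We first show that every nonzero $q_{k,l}$ is at least $\theta^m$. The formula in Lemma 2.7 is invariant under row scaling, so we may evaluate it for $A=I-G$, where $G\ge0$ has nonzero entries at least $\theta$. The block $I-B_k$ of $G$ has row sums at most $1$ and does not have the eigenvalue $1$. By the Perron-Frobenius theorem, its spectral radius is less than $1$.

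Expanding $B_k^{-1}$ in a Neumann series shows that $q_{k,l}$ is the sum of the weights in $G$ of all walks from $k$ to $l$ with intermediate vertices in $\{k,\dots,n\}$. If there is such a walk of positive weight, there is one with at most $n-k+1\le m$ edges. This gives the lower bound $\theta^m$.

Call a step *fresh* if its pivot differs from the pivots of row $i$ at all earlier steps $s\geq0$. There are at most $m$ fresh steps. Suppose that $s'$ is not fresh. Position $k(s')$ was set to zero at its previous use. It was then refilled at some step $s<s'$, with $k(s)>k(s')$ and $q_{k(s),k(s')}>0$. No cancellation occurs in (2), so $\xi(s')\ge\theta^m\xi(s)$. With $\ell=\log_2(2/\theta)\ge1$, (8) gives
$$s'-s\le b\ln(b\theta^{-m})\le m^3\ell .$$

In passing from $s'$ to $s$ the pivot index increases, so at most $m-1$ such passages lead to a fresh step. Hence every step comes at most $(m-1)m^3\ell$ steps after a fresh one, and
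$$L\le m\big(1+(m-1)m^3\ell\big)\le m^5\ell .$$
Summing over $m=1,\dots,n-1$ proves (a).

*(b)* Let $d_k=|\det B_k|$ and $\Delta=d_{i+1}\cdots d_n$. By Lemma 2.7, $d_k\geq1$ and $d_kq_{k,l}$ is an integer. Every row of $A$ has $1$-norm at most $2H$. Hadamard's inequality gives $d_k\le(2H)^{n-k+1}$, and so $\Delta\le(2H)^b$.

Regard tails as row vectors indexed by $i+1,\dots,n$. Then (2) reads $x'=xE_k$, where $E_k$ is the identity with row $k$ replaced by $(q_{k,i+1},\dots,q_{k,k-1},0,\dots,0)$. Thus
$$x(s)=x(0)F_s,\qquad F_0=I,\qquad F_s=E_{k(0)}\cdots E_{k(s-1)}.$$
Since $\|E_k\|_\infty\le1$, we have $\|F_s\|_\infty\le1$ and hence $\|F_s\|_2\le\sqrt m$.

Consider the lower triangular matrices $F$ for which $d_{l+1}\cdots d_j\,F_{j,l}$ is an integer whenever $l\le j$. They include every $E_k$, and they are closed under multiplication. Therefore $\Delta F_s$ is an integer matrix, however large $s$ is.

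Let $r$ be the rank of $F_s$. The product of the squares of the nonzero singular values of $\Delta F_s$ is the sum of the squares of its $r\times r$ minors, so it is at least $1$. Consequently the smallest nonzero singular value of $F_s$ is at least $\Delta^{-m}m^{-(m-1)/2}$.

Suppose that $s\le s'<L$ and that $F_s$ and $F_{s'}$ have the same rank. Since $F_s$ is a left factor of $F_{s'}$, they have the same left null space. Let $z$ be the component of $x(0)$ orthogonal to that space. Then
$$\|x(s)\|_2\le\sqrt m\,\|z\|_2,\qquad \|x(s')\|_2\ge\Delta^{-m}m^{-(m-1)/2}\|z\|_2 .$$
Hence $\xi(s')\ge\Delta^{-m}m^{-(m+1)/2}\xi(s)$. Now
$$b\,\Delta^mm^{(m+1)/2}\le(2H)^{m+mb+b}\le(2H)^{3mb},$$
so (8) gives $s'-s\le3m^5\log_2(2H)$.

The rank of $F_s$ is nonincreasing in $s$, and it lies between $1$ and $m$ for $s<L$. Therefore
$$L\le m\big(1+3m^5\log_2(2H)\big)\le4m^6\log_2(2H).$$
Summing over $m=1,\dots,n-1$ proves (b). ∎

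Multiplying the rows by nonzero constants does not change the pivots. Part (b) therefore bounds $k_A$ by a polynomial in the input length for all nonsingular diagonally dominant rational matrices.

Combining Lemma 2.2 with Theorems 3.1, 3.2(a) and 3.4(a), we obtain a quantitative form of [1, Theorem 3.2].

**Theorem 3.5.** *For every $n\times n$ M-matrix, irreducible or not,*
$$1>\rho_0\ge\rho_1\ge\cdots\ge\rho_{K_n}=0 .$$
*For no fixed $\delta>0$ does a smaller index $t$ guarantee $\rho_t\le1-\delta$ on this class. If the matrix is also diagonally dominant, then $\rho_t=0$ for every $t\ge\min\{K_n,\ \frac16n^6\log_2(2/\theta)\}$.*

The inequalities are stated as strict in [1], but in general they are not. For the irreducible, strictly diagonally dominant Z-matrix below, one step gives
$$A=\begin{pmatrix}2&0&-1\\-1&2&0\\0&-1&2\end{pmatrix},\qquad A_1=\begin{pmatrix}2&-1/2&0\\-1&2&0\\0&-1&2\end{pmatrix},$$
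and $\rho_0=\rho_1=1/8$.

## 4. Examples

### 4.1. Dense matrices

Table 1 follows the matrix of Theorem 3.2(a) for $n=4$. Row $1$ alternates between the pivots $2$ and $3$ while row $2$ is unfinished. It then counts down from $6$.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| Row 1 | 2,3,4 | 3,4 | 2,4 | 3,4 | 2,4 | 4 | 2,3 | 3 | 2 | – |
| Row 2 | 3,4 | 4 | 3 | – | – | – | – | – | – | – |
| Row 3 | 4 | – | – | – | – | – | – | – | – | – |
| $\nu_1(t)$ | 7 | 6 | 5 | 6 | 5 | 4 | 3 | 2 | 1 | 0 |

**Table 1.** Columns containing the nonzero entries of each tail.

### 4.2. Block version

Let an M-matrix be partitioned into $p\times p$ blocks, $p\ge2$, with square diagonal blocks. The block step of [1, Section 4.2] uses the multipliers $S_{i,k}=-A_{i,k}A_{k,k}^{-1}$. They are nonnegative, because $A_{k,k}$ is an M-matrix and so has a nonnegative inverse.

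As in Lemma 2.2, the new matrix is an M-matrix, so all steps are defined. Let $\nu_i$ now record the nonzero blocks. The first assertion of Lemma 2.4 and the proof of Theorem 3.1 apply without change. Hence the matrix is block lower triangular after at most $2^p-2p+1$ steps, whatever the sizes of the blocks.

### 4.3. The size of the entries

The dependence on the logarithms in Theorem 3.4 cannot be reduced to a smaller power. Put $w_j=2^{-2^j}$. Let $A$ have unit diagonal, $a_{1,j}=-w_j$ for $j\ge2$, $a_{k,l}=-w_l$ for $l<k$, and zeros elsewhere. This is a strictly diagonally dominant Z-matrix. Lemma 2.5, with $\omega_l=w_l$ and $u_j=1/2$, gives
$$k_A=2^{n-1}-1=\tfrac12\log_2(1/\theta)-1 .$$
Also, $A/\theta$ is an integer matrix with $H=1/\theta$. So neither logarithm can be replaced by a power of it with exponent less than $1$, even if the polynomial in $n$ is enlarged.

Row dominance cannot be replaced by the M-matrix property in Theorem 3.4. Let $a_{1,1}=2^{n-1}$ and $a_{k,k}=1$ for $k\ge2$. Let all other entries of the first row and all entries below the diagonal be $-1$, and let the remaining entries be $0$.

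The tail of row $1$ always has entries in $\{0,-1\}$, so the rule for ties selects its leftmost nonzero position. By Lemma 2.4, $k_A=2^{n-1}-1$. Each step lowers the $(1,1)$ entry by one, so its final value is $1$. All trailing principal minors of $A$ thus equal $1$. Hence $A$ is an M-matrix that needs exponentially many steps, although its entries have at most $n$ bits.

## 5. Concluding remarks

The largest number of $I+S_{max}$ steps needed to reach triangular form is exactly $2^n-2n+1$, both over nonsingular diagonally dominant matrices and over nonsingular M-matrices. This answers the question raised in [1]. Under row dominance, the number of steps is nevertheless polynomial in the length of a rational input. We have counted steps only, and have not studied rounding errors or the length of the intermediate numbers.

For nonsingular diagonally dominant Z-matrices with positive diagonal, the worst case lies between $3\cdot2^{n-2}-3$ and $2^n-2n+1$. These values agree for $n=3$ and $n=4$; we have not determined the exact value for $n\ge5$. We also do not claim that the exponents $6$ and $7$ in Theorem 3.4 are optimal.
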